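\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,array,enumitem,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\setlist[enumerate]{leftmargin=2.6em,itemsep=2pt,topsep=3pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ch}{\operatorname{Ch}}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1\linewidth}}
\title{\textbf{Fisher Information Sets the Misalignment\\ of Same-State JEPAs}\\[2pt]
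\large An Exact Law and a Width Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li showed that a whitened Joint-Embedding Predictive Architecture (JEPA) of width $k$, trained on same-state pairs of lossless views, can have two minimizers at the largest possible best-rotation squared residual, $2k$. That argument does not reach lossy views, and it does not say which residual training produces. We compute the residual for lossy views and for all minimizers. Let the world be a closed $d$-manifold, or a fine finite discretization of one, and let a view consist of $n$ independent tokens from a regular family. As $k$ and $n$ grow, at any relative rate, the residual between near-optimal encoders of two modalities is given up to $o(k)$ by an explicit integral of their Fisher informations. No spectral gap is assumed. For $k=o(n^{d/2})$ the residual is $2k(1-\Theta)+o(k)$, where $\Theta$ is the overlap of two unit-volume bundles of Fisher ellipsoids; the known lower bounds are $o(k)$ there. In this model the Platonic Representation Hypothesis (PRH) therefore holds up to rotation if and only if $k=o(n^{d/2})$ and the two Fisher metrics differ by a constant factor. The defect $1-\Theta$ is at least the total variation distance between the two Jeffreys priors, with equality when $d=1$. We also find the exact factor by which one encoder must be widened to contain the other. For a fixed finite world, we give the limiting residual in terms of Chernoff information.
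\end{abstract}

\section{Introduction}\label{sec:intro}

Take a world described by two angles, and two sensors that each report both angles in Gaussian noise. The first sensor is $\sqrt3$ times more sensitive to the first angle than to the second. The other sensor has the opposite preference. Train a whitened JEPA of width $k$ on each, with two independent views of one state as the positive pair. Let the width grow, and let the noise vanish fast enough that both encoders are asymptotically functions of the state.

The outcome is determined. Every pair of optimal encoders has best-rotation squared residual $(2/3+o(1))k$, on a scale from $0$ to $2k$. Two thirds of their canonical correlations tend to one and the remaining third tend to zero. Less noise does not help. Widening the second encoder does, and the factor it takes is exactly $3$.

The PRH \cite{huh2024} predicts that separately trained representations converge. Balestriero and LeCun \cite{bl2026} prove agreement up to rotation for JEPAs whose views determine the state and whose minimizers are unique up to rotation. Li \cite{li2026} observed that, for two views of the \emph{same} state, the first premise defeats the second. All whitened state functions are then optimal, and in a world of $d_z\ge2k+1$ states some two of them have residual $2k$. This is an existence statement about a tie, and it needs lossless views. Captions and photographs are lossy, and loss breaks the tie. The question left open is how the tie is broken, and whether two modalities break it in the same way.

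We answer with four claims. All are proved for the population objective under hard whitening, and C2 is the main theorem.
\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\footnotesize
\textbf{C1.} In a fixed finite world, an arbitrarily small loss of information can make the minimizers unique and put \emph{every} pair at residual $2k$. With many tokens per view, a JEPA learns the single-linkage clusters of the Chernoff information, which gives the limiting residual in closed form.\\
\textbf{C2.} In a smooth or finely discretized world, the residual of every pair of near-optimal encoders is given, up to $o(k)$, by an integral of the two Fisher informations. The formula needs no gap and holds at every ratio of width to token count.\\
\textbf{C3.} The residual is $o(k)$ exactly when the Fisher metrics differ by a constant factor and the width is small against the resolution of the views. The aligned fraction decays exponentially in the number of directions in which the metrics disagree.\\
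\textbf{C4.} A wider encoder asymptotically contains a narrower one exactly when the ratio of widths reaches an explicit threshold.
\end{minipage}}
\end{center}

The closest later work is that of Elnashef, Shalev and Wolf \cite{esw2026}. They treat lossy finite channels, split the residual into an information floor and a selection loss, and give finite examples in which selection fails or extra width repairs it. Their two theorems need a world operator with a non-invariant subspace or with a spectral gap. For same-state pairs that operator is the identity and has neither. A second paper of Balestriero and LeCun \cite{bl2026b} bounds the alignment attainable with a frozen encoder and designs views that attain the bound. Xu \cite{xu2026} and Chen \cite{chen2026} construct worlds in which every optimum keeps nuisance or loses a task. Klindt et al.\ \cite{klindt2026} and Nicollier et al.\ \cite{nicollier2026} prove recovery theorems when positives follow a nontrivial dynamics of the world. We know of no earlier asymptotic formula for the same-state residual.

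Three questions organize the paper. \textbf{(Q1) What does a lossy view select?} It selects the state functions that it confuses least (Section~\ref{sec:q1}). \textbf{(Q2) How far apart are two modalities?} A volume overlap gives the answer (Section~\ref{sec:q2}). \textbf{(Q3) What would alignment take?} It takes proportional Fisher metrics or unequal widths (Section~\ref{sec:q3}). Section~\ref{sec:examples} evaluates the formula, and Section~\ref{sec:changes} gives its consequences and limits. The main theorem is proved in Appendix~\ref{app:proofs}.

\section{Question 1: What does a lossy view select?}\label{sec:q1}

This section fixes notation and then treats a fixed finite world at a fixed width, which is the setting of \cite{li2026}.

\subsection{The loss measures confusion}
\paragraph{Notation.}
The state $Z$ has law $p$. A view $X$ has conditional density $W_z$ and marginal density $\bar W=\int W_z\,p(dz)$. Distinct views, of one modality or of two, are independent given $Z$. An \emph{encoder of width $k$} is a measurable $f$ with $\E f(X)=0$ and $\E f(X)f(X)^\top=I_k$. Its loss on two views $X,X'$ of one state is
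\[
L(f)=\E\|f(X)-f(X')\|^2 .
\]
For encoders $f_1,f_2$ of two modalities, of widths $k$ and $k_2\ge k$, the \emph{residual} is
\[
R(f_1,f_2)=\min_{Q\in\R^{k\times k_2},\ QQ^\top=I_k}\E\|f_1(X_1)-Qf_2(X_2)\|^2\in[0,2k].
\]
Widths are equal unless we say otherwise, so that $Q$ ranges over $O(k)$. The scene-explained fraction of \cite{bl2026} is $\rho(f)=k^{-1}\tr\bigl(\operatorname{Cov}(\E[f(X)\mid Z])^{1/2}\bigr)$.

Let $Ah=\E[h(Z)\mid X]$, $G=A^*A$ and $T=AA^*$. In all our models $A$ is Hilbert--Schmidt. The operators $G$ and $T$ have the same nonzero eigenvalues. We list the eigenvalues as $1=\lambda_0\ge\lambda_1\ge\cdots$, with $\lambda_0$ belonging to the constants. Write $P_f$ for the projection onto the span of the coordinates of $f$, and put
\[
S_f=(A^*P_fA)^{1/2},\qquad K(z,w)=\int\frac{W_zW_w}{\bar W}.
\]
The contraction $S_f$ acts on $L^2(p)$ whatever the modality. The nuclear and Hilbert--Schmidt norms are $\|\cdot\|_*$ and $\|\cdot\|_\HS$. The following identities are standard; compare \cite{huang2019,li2026,esw2026}.

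\begin{lemma}[Dictionary]\label{lem:dict}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $\cE(h):=\langle h,(\Id-G)h\rangle=\frac12\iint|h(z)-h(w)|^2K(z,w)\,p(dz)\,p(dw)$.
\item $L(f)=2\tr\bigl(P_f(\Id-T)\bigr)$. Its minimum at width $k$ is $2\sum_{i=1}^k(1-\lambda_i)$, attained exactly when $f$ spans a top-$k$ eigenspace of $T$ on centered functions.
\item The matrix $\Sigma=\E[f_1(X_1)f_2(X_2)^\top]$ has the same nonzero singular values as $S_{f_1}S_{f_2}$. Moreover $R(f_1,f_2)=2k-2\|\Sigma\|_*$ and $\rho(f)=k^{-1}\tr S_f$.
\end{enumerate}
\end{lemma}
\begin{proof}
The operator $G$ has the symmetric kernel $K$, and $\int K(z,w)\,p(dw)=1$. This gives (a). Conditional independence gives $\E f(X)^\top f(X')=\tr(P_fT)$, and Ky Fan's principle gives (b).

For (c), let $M_m$ be the map $v\mapsto A_m^*(v^\top f_m)$. Then $\Sigma=M_1^*M_2$ and $M_mM_m^*=S_{f_m}^2$. So $\Sigma\Sigma^\top=M_1^*S_{f_2}^2M_1$ has the nonzero spectrum of $S_{f_2}S_{f_1}^2S_{f_2}$. The formula for $R$ is orthogonal Procrustes. The formula for $\rho$ holds because $M_m^*M_m=\operatorname{Cov}(\E[f_m\mid Z])$.
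\end{proof}

So a modality draws its own graph on the world, joining the states it confuses, and the JEPA keeps the $k$ smoothest functions on that graph. Lossless views give a graph with no edges between distinct states, which is the degeneracy found in \cite{li2026}.

\subsection{The failure survives uniqueness}
One might hope that the residual $2k$ disappears once the tie is broken. An elementary construction, under the same hypothesis as \cite[Proposition~1]{li2026}, shows that it need not.

\begin{proposition}[Every pair at the maximum]\label{prop:every}
Let the world have $d_z\ge2k+1$ states of positive probability, and let $0<\varepsilon<1$. There are two modalities, each revealing the state with probability at least $1-\varepsilon$, whose minimizers are unique up to rotation and all satisfy $R(f_1,f_2)=2k$.
\end{proposition}
\begin{proof}
Let $h=(h_1,\dots,h_k)$ be a centered whitened state function and $c=1/\max_{j,z}|h_j(z)|$. With probability $1-\varepsilon$ the view is $Z$. Otherwise it is a uniform index $j$ together with a sign of conditional mean $ch_j(Z)$. Given the index $j$ and the sign $s$, a centered $\varphi(Z)$ has mean $sc\langle\varphi,h_j\rangle$. Hence $G=(1-\varepsilon)\Id+(\varepsilon c^2/k)P_h$ on centered functions, where $P_h$ projects onto the span of $h$.

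The minimizers are therefore the rotations of $f=Ah/\sqrt{\lambda_1}$, and $\E[f\mid Z]=\sqrt{\lambda_1}\,h$. Apply this to two mutually orthogonal choices of $h$. Then $\Sigma=0$.
\end{proof}

\subsection{Long views select Chernoff clusters}
Those channels were built to fail. We now take the channels as given. A view of modality $m$ consists of $n$ independent tokens with positive density $q_{m,z}$, and different states have different token laws. The Chernoff information is
\[
\Ch_m(z,w)=-\min_{0\le s\le1}\log\int q_{m,z}^s\,q_{m,w}^{1-s}.
\]
Join $z$ and $w$ when $\Ch_m(z,w)\le c_m$. Assume that some threshold $c_m\ge0$ leaves exactly $k+1$ connected components, and call this single-linkage partition $\mathcal P_m$. If distinct unordered pairs of states have distinct Chernoff informations, such a threshold exists for every $1\le k\le d_z-1$.

\begin{theorem}[Fixed finite world]\label{thm:finite}
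Let $M_{ab}=p(a\cap b)/\sqrt{p(a)p(b)}$ for $a\in\mathcal P_1$ and $b\in\mathcal P_2$. As $n\to\infty$, all minimizers satisfy
\[
R(f_1,f_2)\longrightarrow 2(k+1)-2\|M\|_* .
\]
The limit is $0$ exactly when $\mathcal P_1=\mathcal P_2$. It is $2k$ exactly when the two partitions are independent under $p$.
\end{theorem}
\begin{proof}
Fix a modality and drop its index. Chernoff's theorem \cite{chernoff1952} states that
\[
\alpha_n(z,w):=\int\min(W_z,W_w)=e^{-n\Ch(z,w)+o(n)}.
\]
Let $c'>c$ be the least Chernoff information between states in different cells. Since $\bar W\ge p_{\min}\max(W_z,W_w)$, we have $K\le\alpha_n/p_{\min}$. By Lemma~\ref{lem:dict}(a), $\cE(h)\le e^{-nc'+o(n)}\|h\|^2$ on the $k$-dimensional space $V$ of centered functions that are constant on cells. By the min-max principle and Lemma~\ref{lem:dict}(b), a minimizer has $L(f)\le e^{-nc'+o(n)}$.

Put $\bar f(z)=\E[f\mid Z=z]$. For $z\ne w$,
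\begin{align*}
L(f)=2\E\|f(X)-\bar f(Z)\|^2
&\ge2p_{\min}\int\min(W_z,W_w)\bigl(\|f-\bar f(z)\|^2+\|f-\bar f(w)\|^2\bigr)\\
&\ge p_{\min}\,\alpha_n(z,w)\,\|\bar f(z)-\bar f(w)\|^2 .
\end{align*}
Thus $f(X)-\bar f(Z)\to0$ in $L^2$, and $\|\bar f(z)-\bar f(w)\|^2\le e^{-n(c'-c)+o(n)}$ along each edge. Cells are connected, so $f(X)$ is within $o(1)$ of a function that is constant on cells. That function has mean $o(1)$ and covariance $I_k+o(1)$. Hence $f(X)$ is within $o(1)$ of an orthonormal basis of $V$.

It follows that $\|\Sigma\|_*$ tends to the sum of the cosines of the principal angles between $V_1$ and $V_2$. The singular values of $M$ are these $k$ cosines and a further $1$ from the constants. The cosines all equal $1$ exactly when $V_1=V_2$, and they all vanish exactly when $V_1\perp V_2$.
\end{proof}

The lossless limit is thus singular. With lossless views every $k$-dimensional space of centered state functions is optimal. Along the approach to that limit only one is selected, and the modality decides which.

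\section{Question 2: How far apart are two modalities?}\label{sec:q2}

Theorem~\ref{thm:finite} describes views that resolve individual states. This section treats worlds with more states than a view can resolve, and lets the width grow.

\subsection{Worlds with many states}
Let $\cM$ be a compact connected smooth manifold of dimension $d\ge1$ without boundary, with any Riemannian distance. Let $p$ be a probability measure on $\cM$ with a smooth positive density. For $m=1,2$, let $(q_{m,z})_{z\in\cM}$ be positive token densities satisfying two conditions.
\begin{enumerate}[label=(A\arabic*)]
\item The map $z\mapsto\sqrt{q_{m,z}}\in L^2$ is injective and $C^1$, and the Fisher information $F_m(z)_{ij}=4\int\partial_i\sqrt{q_{m,z}}\;\partial_j\sqrt{q_{m,z}}$ is positive definite at every $z$.
\item $\int q_{m,z}^3/q_{m,w}^2\le1+C\dist(z,w)^2$ whenever $\dist(z,w)$ is small enough.
\end{enumerate}
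For a finite vocabulary, (A2) follows from (A1) and positivity. Both conditions hold for a noisy rendering $q_{m,z}=N(g_m(z),\Id)$ with $g_m$ a $C^1$ embedding. There $F_m=Dg_m^\top Dg_m$, and the integral in (A2) equals $\exp(3\|g_m(z)-g_m(w)\|^2)$.

A view of modality $m$ consists of $n_m$ independent tokens. All limits are taken as $k\to\infty$, with $n_1,n_2\to\infty$ depending on $k$ in any way. The state is $Z=\tau(U)$, where $U\sim p$ and $\tau=\tau_k:\cM\to\cM$ is measurable with
\begin{equation}\label{eq:mesh}
\sup_z\dist(\tau(z),z)=o(n_m^{-1/2}),\qquad m=1,2.
\end{equation}
The identity map gives a continuous world. Rounding to a fine net gives a finite world, as in \cite{bl2026,li2026}. A sequence of encoders is \emph{near-optimal} if $L(f)\le(1+o(1))\min L$, where the minimum is over all encoders of the same width.

\subsection{The overlap law}
The answer is an integral over pairs $(z,\xi)$ of a position and a frequency, that is, over the cotangent bundle $T^*\cM$. The measure $\mu=dz\,d\xi/(2\pi)^d$ on this space has the same form in every chart. Define
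\[
H_m(z,\xi)=\xi^\top F_m(z)^{-1}\xi,\qquad t_m=\frac{k^{2/d}}{n_m}.
\]
For $\beta>0$, let $B_m^\beta$ be the sublevel set $\{H_m\le\text{const}\}$ of $\mu$-measure $\beta$. Put
\[
B_m=B_m^1,\qquad \Theta=\mu(B_1\cap B_2)\in(0,1].
\]
Over each state, $B_m$ is an ellipsoid of frequencies. It is long in the directions that modality $m$ measures well.

\begin{theorem}[Overlap law]\label{thm:main}
Assume \textup{(A1)}, \textup{(A2)} and \eqref{eq:mesh}. All near-optimal encoders $f_1,f_2$ of width $k$ satisfy
\begin{align}
\frac{R(f_1,f_2)}{2k}&=1-\int_{B_1\cap B_2}e^{-(t_1H_1+t_2H_2)/2}\,d\mu+o(1),\label{eq:law}\\
\rho(f_m)&=\int_{B_m}e^{-t_mH_m/2}\,d\mu+o(1).\label{eq:rho}
\end{align}
In particular $R(f_1,f_2)\ge2k(1-\Theta)-o(k)$ always. If $k=o(n_m^{d/2})$ for both $m$, then
\[
R(f_1,f_2)=2k(1-\Theta)+o(k)\qquad\text{and}\qquad\rho(f_1),\rho(f_2)\to1 .
\]
Finally, if $t_m$ is bounded, any two near-optimal width-$k$ encoders $f,f'$ of modality $m$ satisfy $\min_{Q\in O(k)}\E\|f(X_m)-Qf'(X_m)\|^2=o(k)$.
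\end{theorem}

The last statement separates two effects that coincide in \cite{li2026}. Lossy views restore uniqueness within a modality, up to $o(k)$ and without a gap. They do not restore agreement between modalities.

The proof follows a simple picture. Draw a view of $z$, then draw a state from the posterior. The result is approximately Gaussian around $z$, with covariance $2F_m(z)^{-1}/n_m$. So $G_m$ multiplies a localized wave of frequency $k^{1/d}\xi$ by about $e^{-t_mH_m(z,\xi)}$. A region of unit measure holds about $k$ such waves, and the encoder keeps those in $B_m$. A wave contributes to alignment only if both encoders keep it. When $t_m\to0$ the top $k$ eigenvalues all tend to $1$, so the approximation has to be made with small \emph{relative} error in $\Id-G_m$. Appendix~\ref{app:proofs} does this.

\subsection{What do the earlier results give here?}
Table~\ref{tab:compare} makes the comparison. The gap-free bound of \cite{bl2026}, which \cite{li2026} identifies as the one surviving result, reads $R\ge2k(1-\min_m\rho(f_m))$. By \eqref{eq:rho}, it amounts to enlarging the domain in \eqref{eq:law} to one $B_m$ and dropping the other exponential factor. It sees the noise of one modality and misses the overlap.

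\begin{table}[t]
\centering\footnotesize
\begin{tabular}{@{}P{0.25}P{0.33}P{0.35}@{}}
\toprule
Result & Content & For same-state lossy views, $t_1,t_2\to0$\\
\midrule
\cite[Proposition 1]{li2026} & some minimizers have $R=2k$ & needs lossless views\\
\cite[Theorem 1]{li2026} & minimizers span a top eigenspace of $T$, unique under a gap & applies, but does not compare modalities\\
\cite[Theorem 3]{bl2026} & $R\ge2k(1-\min_m\rho(f_m))$ & the bound is $o(k)$\\
\cite[Theorem 1]{bl2026b}, \cite[Eq.~(3)]{esw2026} & floors valid for all encoders of one or both modalities & the floors are $o(k)$, by Corollary~\ref{cor:width}\\
\cite[Theorems 3.1, 3.2]{esw2026} & loss under refinement; stable selection & hypotheses fail when the world operator is the identity\\
Theorem~\ref{thm:main} & value of $R$ for all near-optimal encoders & $R=2k(1-\Theta)+o(k)$\\
\bottomrule
\end{tabular}
\caption{Statements about the residual, evaluated in the model of Section~\ref{sec:q2}.}
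\label{tab:compare}
\end{table}

\section{Question 3: What would alignment take?}\label{sec:q3}

This section reads conditions for alignment off the overlap law. The hypotheses of Theorem~\ref{thm:main} remain in force, and all encoders are near-optimal.

\subsection{One metric, up to a constant}
Call a chart \emph{flat} if $p$ is Lebesgue measure in it. Every point has a flat chart: replace the first coordinate by the integral of the density in that coordinate. Changes between flat charts have Jacobian $\pm1$, so $\det F_m$ is well defined when computed in them. Put
\[
\bar F_m=\Bigl(\int\sqrt{\det F_m}\,dp\Bigr)^{-2/d}F_m,\qquad J_m=\sqrt{\det\bar F_m}.
\]
Then $J_m\,dp$ is the Jeffreys prior of modality $m$. Choose $r_d$ so that the Euclidean ball $\{|\xi|^2\le r_d\}$ has volume $(2\pi)^d$. Then
\begin{equation}\label{eq:ball}
B_m^\beta=\{(z,\xi):\xi^\top\bar F_m(z)^{-1}\xi\le\beta^{2/d}r_d\},
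\end{equation}
and the fiber of $B_m$ over $z$ has volume $(2\pi)^dJ_m(z)$.

\begin{corollary}[When the PRH holds]\label{cor:iff}
At equal widths, $R(f_1,f_2)=o(k)$ if and only if $t_1,t_2\to0$ and $F_1=cF_2$ on $\cM$ for a constant $c>0$.
\end{corollary}
\begin{proof}
Since $H_m>0$ almost everywhere, the integral in \eqref{eq:law} tends to $1$ exactly when $\Theta=1$ and $t_1,t_2\to0$. Each $B_m$ is the closure of its interior, so $\Theta=1$ means $B_1=B_2$. By \eqref{eq:ball}, this means $\bar F_1=\bar F_2$.
\end{proof}

The Fisher metrics can differ in where they are large and in which directions they favor. Each kind of difference has a price.

\begin{corollary}[Two sources of misalignment]\label{cor:bounds}
Let $\gamma_1(z),\dots,\gamma_d(z)$ be the eigenvalues of $\bar F_2(z)^{-1}\bar F_1(z)$. Then
\[
1-\Theta\ge\frac12\int|J_1-J_2|\,dp,
\qquad
\Theta\le\int\sqrt{J_1J_2}\;\prod_{i=1}^d\Bigl(\frac{2\sqrt{\gamma_i}}{1+\gamma_i}\Bigr)^{1/2}dp .
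\]
The first is an equality if $F_1(z)$ and $F_2(z)$ are proportional at each $z$, and so always when $d=1$. If at every state at least $s$ of the $\gamma_i$ lie outside $(1/4,4)$, then $R(f_1,f_2)\ge2k\bigl(1-(4/5)^{s/2}\bigr)-o(k)$.
\end{corollary}
\begin{proof}
The fiber of $B_1\cap B_2$ has volume at most $(2\pi)^d\min(J_1,J_2)$, with equality for nested ellipsoids. This gives the first bound and its equality case.

The same fiber lies in the ellipsoid $\{\xi^\top\frac12(\bar F_1^{-1}+\bar F_2^{-1})\xi\le r_d\}$, of volume $(2\pi)^dJ_1\prod_i(2/(1+\gamma_i))^{1/2}$. Substituting $J_1=\sqrt{J_1J_2}\prod_i\gamma_i^{1/4}$ gives the second bound. For the last claim, $\int\sqrt{J_1J_2}\,dp\le1$, and $2\sqrt\gamma/(1+\gamma)$ is at most $1$ everywhere and at most $4/5$ outside $(1/4,4)$.
\end{proof}

\subsection{How much width?}
When the metrics differ, equality of representations fails but inclusion is still possible.

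\begin{corollary}[Width threshold]\label{cor:width}
Let $t_1,t_2\to0$. Let $f_1$ have width $k$, and let $f_2$ have width $k_2\ge k$ with $k_2/k\to\beta<\infty$. Put $\Theta_\beta=\mu(B_1\cap B_2^\beta)$. Then
\[
\frac{R(f_1,f_2)}{2k}\to1-\Theta_\beta,
\qquad
\frac1k\min_{Y\in\R^{k\times k_2}}\E\|f_1-Yf_2\|^2\to1-\Theta_\beta .
\]
These limits vanish if and only if $\beta\ge\beta_*:=\max_{z,i}\gamma_i(z)^{d/2}$.
\end{corollary}

The proof is in Appendix~\ref{app:finish}. It shows that the singular values $\sigma_i$ of $\Sigma$, which are the canonical correlations, satisfy both $\sum\sigma_i=k\Theta_\beta+o(k)$ and $\sum\sigma_i^2=k\Theta_\beta+o(k)$. So all but $o(k)$ of them are close to $0$ or to $1$. At equal widths, the linear centered kernel alignment $k^{-1}\sum\sigma_i^2$ tends to $\Theta$.

For $\beta\ge\beta_*$, the optimal $Qf_2$ is a width-$k$ encoder of the second modality that matches $f_1$ up to $o(k)$. Aligned encoders therefore exist, and the objective passes them over. In the terms of \cite{esw2026}, all of $2k(1-\Theta)$ is selection loss.

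\subsection{The ledger}
Table~\ref{tab:ledger} borrows the ledger format of \cite{li2026}. That ledger asks which resources identify a rotation. Ours asks which resources make a good rotation exist.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}P{0.42}P{0.52}@{}}
\toprule
Resource & Effect on the limiting error\\
\midrule
More tokens per view & lowers $R/2k$ to $1-\Theta$ and no further\\
Exact optimization, or a gap in $T$ & none\\
Another common scene distribution $p$ & none, since $\mu$ and $H_m$ do not involve $p$\\
A linear map fitted on unlimited pairs & leaves a fraction $1-\Theta$ of the variance unexplained\\
Widening one encoder & removes the error exactly from the factor $\beta_*$ on\\
Fisher metrics equal up to a constant & removes the error\\
\bottomrule
\end{tabular}
\caption{Resources and alignment. The last three rows take $t_1,t_2\to0$.}\label{tab:ledger}
\end{table}

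\section{What the formula gives}\label{sec:examples}

This section evaluates the law in three worlds. The values in Table~\ref{tab:examples} are calculations, and we report no experiments. Each world is a torus of angles, and each token is a rendering in $\mathbb C^d=\R^{2d}$ plus standard Gaussian noise.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}P{0.13}P{0.42}P{0.24}P{0.11}@{}}
\toprule
World & Renderings & $\lim R/2k$ & $\beta_*$\\
\midrule
$d=1$ & $e^{iz}$ and $e^{i(z+b\sin z)}$, with $0\le b<1$ & $b/\pi$ & $1/(1-b)$\\
$d=2$ & $(ae^{iz_1},e^{iz_2})$ and $(e^{iz_1},ae^{iz_2})$, with $a\ge1$ & $1-\frac4\pi\arctan\frac1a$ & $a^2$\\
$d$ even & $d/2$ copies of the previous row, with $a=2$ & at least $1-(4/5)^{d/2}$ & $2^d$\\
\bottomrule
\end{tabular}
\caption{Limiting residual and width threshold when $t_1,t_2\to0$.}\label{tab:examples}
\end{table}

In the first row, $J_1=1$ and $J_2=1+b\cos z$ against the uniform law, so Corollary~\ref{cor:bounds} gives $b/\pi$. In the second, the fibers are, up to a common scale, perpendicular ellipses with semi-axes $a$ and $1$. Each has area $\pi a$, and their intersection consists of eight sectors of area $\frac a2\arctan\frac1a$. The choice $a=\sqrt3$ is the opening example. Varying $a$ shows that every value in $[0,1)$ is a limit of $R/2k$. In the third row every $\gamma_i$ is $4$ or $1/4$. At $d=50$, a factor of two in sensitivity already puts the limiting residual above $99.6\%$ of its maximum.

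\section{What follows for PRH and JEPA}\label{sec:changes}

\textbf{What is now known.} Same-state training does support a non-vacuous Platonic theorem, namely Corollary~\ref{cor:iff}. Its hypothesis concerns the modalities: they must agree, up to one constant, on how distinguishable nearby states are. Without that agreement a fixed fraction of each encoder has no linear counterpart in the other, even though both scene-explained fractions tend to one.

\textbf{Where the result stops.} Theorem~\ref{thm:main} is asymptotic in $k$ at fixed $d$, and we prove no rate. It assumes hard whitening, unrestricted encoders and conditionally independent tokens. Condition (A1) excludes a modality that is entirely blind to some direction of the world. We make no claim about soft regularizers or training dynamics.

\textbf{Open questions.} Theorems~\ref{thm:finite} and~\ref{thm:main} cover state spacings far above and far below $n^{-1/2}$. We do not know the law at the crossover, or for singular Fisher information.

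\textbf{Sources.} The spectral description of whitened objectives and of maximal correlation is established \cite{haochen2021,calmon2017,huang2019}. So is the principle that a narrow kernel induces a Laplacian whose metric is set by the kernel's second moments \cite{coifman2006,berry2016}. Theorem~\ref{thm:finite} uses a separation of exponential scales, as does the small-bandwidth limit of spectral clustering \cite{hofmeyr2018}. For two smooth elliptic operators, a phase-space overlap is what Szeg\H{o}-type theorems and semiclassical calculus lead one to expect \cite{guillemin1979,zworski2012}. Our proof uses local asymptotic normality \cite{bkrw1993}, IMS localization \cite{simon1983}, the Berezin--Li--Yau argument \cite{berezin1972,liyau1983} and the Powers--St\o rmer inequality \cite{powers1970}. What we add is the reduction of the same-state problem to this geometry, at every ratio of width to token count and for all near-optimal encoders, and the alignment laws that result.

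\appendix
\section{Proofs}\label{app:proofs}

This appendix proves Theorem~\ref{thm:main} and Corollary~\ref{cor:width}. Views depend on $U$ only through $Z$. We may therefore regard $U$ as the state, with channel $W_z=q_{\tau(z)}^{\otimes n}$, without changing $L$, $R$ or $\rho$. We drop the index $m$ when one modality is considered. Hilbert spaces are complexified, which changes no norm or trace. Constants $c,C>0$ depend only on $\cM$, $p$ and the token families, and estimates hold for large $k$.

Fix finitely many flat charts, each with a compact subset called its core, such that the interiors of the cores cover $\cM$. A \emph{$\delta$-patch} is a coordinate ball of radius $\delta$ centered in a core. We take $\delta$ so small that the concentric ball of radius $3\delta$ lies in a fixed compact part of the chart, where coordinate distance and $\dist$ are comparable. In a chart, $\hat h(\xi)=\int h(z)e^{-i\xi\cdot z}dz$.

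We use two published results.
\begin{itemize}
\item \emph{Uniform local asymptotic normality} \cite[Proposition~2.1.2]{bkrw1993}. Let $z\mapsto\sqrt{q_z}\in L^2$ be $C^1$ on an open subset of $\R^d$, with nonsingular Fisher information $F$, and let $z_n\to z$ in that set. Under $q_{z_n}^{\otimes n}$ there are random vectors $\Delta_n\Rightarrow N(0,F(z))$ such that, whenever $v_n\to v$,
\[
\log\bigl(q^{\otimes n}_{z_n+v_n/\sqrt n}\big/q_{z_n}^{\otimes n}\bigr)=v^\top\Delta_n-\tfrac12v^\top F(z)v+o_P(1).
\]
\item \emph{The Powers--St\o rmer inequality} \cite[Lemma~4.1]{powers1970}. Positive semidefinite finite-rank operators satisfy $\|S-S'\|_\HS^2\le\|S^2-S'^2\|_*$.
\end{itemize}

\subsection{The confusion kernel}
Let $\phi_z$ be the density of $N(0,2F(z)^{-1})$, so that $\hat\phi_z(\xi)=e^{-H(z,\xi)}$.

\begin{lemma}\label{lem:kernel}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $K(z,w)\le Cn^{d/2}e^{-cn\dist(z,w)^2}$. In particular $\tr G=\int K(z,z)\,p(dz)\le Cn^{d/2}$.
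\item In a flat chart, $n^{-d/2}K(z,z+u/\sqrt n)\to\phi_z(u)$ for each $u\in\R^d$, uniformly for $z$ in compact sets.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $O$ be the ball of radius $n^{-1/2}$ about $z$, so that $p(O)\ge cn^{-d/2}$. Since $\bar W\ge\int_OW_w\,p(dw)$, Jensen's inequality gives $\bar W^{-2}\le p(O)^{-3}\int_OW_w^{-2}\,p(dw)$. For $w\in O$, (A2) and \eqref{eq:mesh} give $\int W_z^3/W_w^2\le(1+C/n)^n\le e^C$. Therefore
\begin{equation}\label{eq:third}
\int W_z^3/\bar W^2\le Cn^d\qquad\text{for all }z.
\end{equation}
By (A1) and compactness, $\|\sqrt{q_z}-\sqrt{q_w}\|_2$ is bounded above and below by positive multiples of $\dist(z,w)$. With \eqref{eq:mesh}, this gives
\[
\int\sqrt{W_zW_w}=\Bigl(1-\tfrac12\bigl\|\sqrt{q_{\tau(z)}}-\sqrt{q_{\tau(w)}}\bigr\|_2^2\Bigr)^n\le Ce^{-cn\dist(z,w)^2}.
\]
The claim now follows from H\"older's inequality in the form
\[
K(z,w)\le\Bigl(\int\sqrt{W_zW_w}\Bigr)^{1/2}\Bigl(\int\frac{W_z^3}{\bar W^2}\Bigr)^{1/4}\Bigl(\int\frac{W_w^3}{\bar W^2}\Bigr)^{1/4}.
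\]

(b) By compactness and the continuity of $z\mapsto\phi_z(u)$, it suffices to prove convergence along any sequence $z_n\to z$. Let $X\sim W_{z_n}$ and put
\[
\Lambda_n(v)=\frac{W_{z_n+v/\sqrt n}(X)}{W_{z_n}(X)},\qquad
\pi_n(v)=n^{-d/2}\,\frac{W_{z_n+v/\sqrt n}(X)}{\bar W(X)}.
\]
Here $\pi_n$ is the posterior density in the local variable $v$, and $\E\pi_n(u)=n^{-d/2}K(z_n,z_n+u/\sqrt n)$. H\"older's inequality with exponents $3$ and $3/2$, together with \eqref{eq:third}, gives $\E\pi_n(u)^2\le C$. So $\pi_n(u)$ is uniformly integrable, and it suffices to find its limit in law.

By \eqref{eq:mesh}, $\tau(z_n)\to z$ and $\sqrt n\,(\tau(z_n+v/\sqrt n)-\tau(z_n))\to v$. Local asymptotic normality shows that the finite-dimensional laws of $\Lambda_n$ converge to those of
\[
\Lambda(v)=\exp\bigl(v^\top\Delta-\tfrac12v^\top F(z)v\bigr),\qquad\Delta\sim N(0,F(z)).
\]
Fix $b>0$. For any two densities, $\|q^{\otimes n}-q'^{\otimes n}\|_1\le2\sqrt n\,\|\sqrt q-\sqrt{q'}\|_2$. Hence $\E|\Lambda_n(v)-\Lambda_n(v')|\le C|v-v'|+o(1)$, uniformly for $|v|,|v'|\le b$. A Riemann sum of mesh $\kappa$ therefore approximates $\int_{|v|\le b}\Lambda_n$ with mean error at most $Cb^d\kappa+o(1)$. As $\Lambda$ has continuous positive paths, it follows that
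\[
\frac{\Lambda_n(u)}{\int_{|v|\le b}\Lambda_n}\Rightarrow\frac{\Lambda(u)}{\int_{|v|\le b}\Lambda}.
\]
The left side equals $\pi_n(u)/\int_{|v|\le b}\pi_n$. The expected posterior mass outside $\{|v|\le b\}$ is the integral of $K(z_n,\cdot)$ over that region. By (a), it is at most $Ce^{-cb^2}$. Since $\pi_n(u)$ is tight, we may let $b\to\infty$ and conclude that $\pi_n(u)\Rightarrow\Lambda(u)/\int_{\R^d}\Lambda$. This limit is the density of $N(F(z)^{-1}\Delta,F(z)^{-1})$ at $u$. Its mean is $\phi_z(u)$, because $F(z)^{-1}\Delta\sim N(0,F(z)^{-1})$.
\end{proof}

\subsection{The loss on a patch}
For $h$ supported in a patch with center $y$, define
\begin{align*}
\cE_y(h)&=\frac12\iint_{\R^d\times\R^d}|h(z+u/\sqrt n)-h(z)|^2\phi_y(u)\,du\,dz\\
&=\int\bigl(1-e^{-H(y,\xi)/n}\bigr)|\hat h(\xi)|^2\frac{d\xi}{(2\pi)^d}.
\end{align*}

\begin{lemma}\label{lem:local}\leavevmode
\begin{enumerate}[label=(\alph*)]
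\item For each $\eta>0$ there is $\delta\in(0,\eta]$ with the following property. For each $\delta$-patch with center $y$, for all large $k$, and for all $h\in L^2$ supported in the patch,
\[
|\cE(h)-\cE_y(h)|\le\eta\,\cE_y(h)+\|h\|^2/n.
\]
\item Let $\chi_j$ be finitely many smooth real functions with $\sum_j\chi_j^2=1$. There is a constant $C_\chi$ such that $|\sum_j\cE(\chi_jh)-\cE(h)|\le C_\chi\|h\|^2/n$ for all $h\in L^2(p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) In both double integrals, only pairs with a point in the patch contribute. Consider first the pairs whose other point is not within coordinate distance $\delta$ of that point. By Lemma~\ref{lem:kernel}(a) and the Gaussian tail of $\phi_y$, they contribute at most $Cn^{d/2}e^{-cn\delta^2}\|h\|^2$ in total. This is at most $\|h\|^2/n$ for large $k$.

The remaining pairs are $(z,z+u/\sqrt n)$ with $|z-y|\le2\delta$ and $|u|\le\delta\sqrt n$. For such $u$ put
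\[
r_n(u)=\operatorname*{ess\,sup}_{|z-y|\le2\delta}\bigl|n^{-d/2}K(z,z+u/\sqrt n)-\phi_y(u)\bigr|,
\]
and put $r_n(u)=0$ otherwise. We have
\[
|e^{i\xi\cdot u/\sqrt n}-1|^2\le4(1+|u|^2)\min(1,|\xi|^2/n)\le C(1+|u|^2)\bigl(1-e^{-H(y,\xi)/n}\bigr).
\]
By Plancherel's theorem, the contributions of these pairs to $\cE(h)$ and $\cE_y(h)$ differ by at most
\[
\frac12\int r_n(u)\,\|h(\cdot+u/\sqrt n)-h\|^2\,du\le C\,\cE_y(h)\int(1+|u|^2)\,r_n(u)\,du .
\]
By Lemma~\ref{lem:kernel}, $r_n(u)\le Ce^{-c|u|^2}$ and $\limsup r_n(u)\le\bar r_\delta(u)$, where $\bar r_\delta(u)$ is the supremum of $|\phi_z(u)-\phi_y(u)|$ over all charts, centers $y$ and points $|z-y|\le2\delta$. Thus the last integral has upper limit at most $\int(1+|u|^2)\bar r_\delta(u)\,du$. This tends to zero with $\delta$, by the uniform continuity of $F$ and dominated convergence.

(b) Use the identity
\[
\sum_j|\chi_j(z)h(z)-\chi_j(w)h(w)|^2-|h(z)-h(w)|^2
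=\operatorname{Re}\bigl(h(z)\overline{h(w)}\bigr)\sum_j(\chi_j(z)-\chi_j(w))^2 .
\]
The right side is at most $C_\chi(|h(z)|^2+|h(w)|^2)\dist(z,w)^2$ in absolute value. Lemma~\ref{lem:kernel}(a) gives $\int\dist(z,w)^2K(z,w)\,p(dw)\le C/n$, and the claim follows.
\end{proof}

\subsection{One orthonormal system for both modalities}\label{app:system}
Until Appendix~\ref{app:finish}, assume that $t=k^{2/d}/n\to\bar t\in[0,\infty)$ for each modality under consideration. Put
\[
\cH=\frac{\Id-G}{t},\qquad \cH'=\frac{\Id-T}{t},\qquad a_t=\frac{1-e^{-tH}}{t},\qquad a=a_{\bar t},
\]
with $a_0=H$ and $1/0=\infty$. Then $0\le a_t\le H$, and $a_t\to a$ locally uniformly. For $E<1/\bar t$ and large $k$, the sets $\{a_t\le E\}$ lie in one compact set. The function $N(E)=\mu\{a\le E\}$ is a continuous increasing bijection from $[0,1/\bar t)$ to $[0,\infty)$. Two scaling identities will be used:
\begin{equation}\label{eq:scale}
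\frac{\cE_y(h)}t=\int a_t(y,k^{-1/d}\xi)\,|\hat h(\xi)|^2\frac{d\xi}{(2\pi)^d},
\qquad \frac1{nt}=k^{-2/d}\to0 .
\end{equation}

\begin{lemma}\label{lem:system}
There are locally finite sets $\Gamma=\Gamma_k\subset T^*\cM$ and orthonormal systems $(e_\omega)_{\omega\in\Gamma}$ in $L^2(p)$, the same for both modalities, such that
\begin{enumerate}[label=(\alph*)]
\item $k^{-1}\sum_{\omega\in\Gamma}\varphi(\omega)\to\int\varphi\,d\mu$ for every bounded, compactly supported, $\mu$-almost everywhere continuous $\varphi$;
\item $\langle e_\omega,\cH_me_\omega\rangle\le a_m(\omega)+o(1)$, uniformly for $\omega\in\Gamma$ in any fixed compact set, where $a_m$ is the function $a$ of modality $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\eta\in(0,1)$, and take a $\delta$ for which Lemma~\ref{lem:local}(a) holds for both modalities. Exhausting the cores one after another, choose finitely many disjoint closed coordinate cubes of total $p$-measure at least $1-\eta$. We require that cube $j$ lie in the $\delta$-patch about its center $y_j$, and we write its side as $(1+\eta)\ell_j$.

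Choose a smooth real $\vartheta$, supported in $[-\frac{1+\eta}2,\frac{1+\eta}2]^d$, with $\sum_{l\in\mathbb Z^d}\vartheta(x+l)^2=1$. Let $\vartheta_j(z)=\ell_j^{-d/2}\vartheta((z-y_j)/\ell_j)$, and define
\[
e_\omega(z)=\vartheta_j(z)e^{i\xi\cdot z},\qquad\omega=(y_j,k^{-1/d}\xi),\qquad\xi\in(2\pi/\ell_j)\mathbb Z^d .
\]
Functions from different cubes have disjoint supports. Within one cube they are orthonormal, because the periodization of $\vartheta_j^2$ is the constant $\ell_j^{-d}$.

As $k\to\infty$, the measures $k^{-1}\sum_\omega\delta_\omega$ converge vaguely to $\mu_\eta=\sum_j\ell_j^d\,\delta_{y_j}\otimes d\zeta/(2\pi)^d$. For $\omega=(y_j,\zeta)$, Lemma~\ref{lem:local}(a) and \eqref{eq:scale} give
\begin{align*}
\langle e_\omega,\cH e_\omega\rangle
&\le(1+\eta)\int a_t(y_j,\zeta+k^{-1/d}\xi')\,|\hat\vartheta_j(\xi')|^2\frac{d\xi'}{(2\pi)^d}+k^{-2/d}\\
&=(1+\eta)\,a(\omega)+o(1).
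\end{align*}
The last step is uniform for bounded $\zeta$, since $a_t\le H$, $\|\vartheta_j\|=1$ and $\hat\vartheta_j$ decays rapidly.

As $\eta\to0$, $\mu_\eta\to\mu$ vaguely, by convergence of Riemann sums. Vague convergence is metrizable, so letting $\eta=\eta_k\to0$ slowly enough gives (b) together with $k^{-1}\sum_\omega\delta_\omega\to\mu$ vaguely. The portmanteau theorem then gives (a).
\end{proof}

\subsection{Spectral projections}
For $0<E<1/\bar t$, let $P_E$ and $P'_E$ be the spectral projections of $\cH$ and $\cH'$ for the interval $[0,E]$. For large $k$ we have $E<1/t$, so these have finite rank. The two operators have the same eigenvalues below $1/t$. Let $\Pi_E$ project onto the span of $\{e_\omega:a(\omega)\le E\}$. For a finite-rank orthogonal projection $P$, define
\[
\operatorname{def}_E(P)=\tr(E-\cH)_+-\tr\bigl(P(E-\cH)\bigr)\ge0 .
\]

\begin{lemma}\label{lem:weyl}
Fix $0<E<1/\bar t$.
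\begin{enumerate}[label=(\alph*)]
\item $k^{-1}\tr P_E\to N(E)$ and $\operatorname{def}_E(\Pi_E)=o(k)$.
\item If $\operatorname{def}_E(P)=o(k)$, then $\|P-P_E\|_\HS^2=o(k)$. The same holds with $\cH',P'_E$ in place of $\cH,P_E$.
\end{enumerate}
In particular $\|\Pi_E-P_E\|_\HS^2=o(k)$.
\end{lemma}
\begin{proof}
(a) Lemma~\ref{lem:system} gives
\begin{equation}\label{eq:lower}
\tr(E-\cH)_+\ge\tr\bigl(\Pi_E(E-\cH)\bigr)\ge k\int(E-a)_+\,d\mu-o(k).
\end{equation}
For the opposite bound, fix $\eta\in(0,1)$ with $(E+\eta)/(1-\eta)<1/\bar t$, and take $\delta$ from Lemma~\ref{lem:local}(a). Choose finitely many smooth real $\chi_j$, supported in $\delta$-patches with centers $y_j$, such that $\sum_j\chi_j^2=1$. For large $k$ and every unit vector $h$, both parts of Lemma~\ref{lem:local} and \eqref{eq:scale} give
\[
\langle h,(E-\cH)h\rangle\le\sum_j\int\bigl(E+\eta-(1-\eta)a_t(y_j,k^{-1/d}\xi)\bigr)_+\,|\widehat{\chi_jh}(\xi)|^2\frac{d\xi}{(2\pi)^d}.
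\]
Sum this over an orthonormal basis $(h_i)$ of the range of $P_E$. Bessel's inequality gives $\sum_i|\widehat{\chi_jh_i}(\xi)|^2\le\|\chi_j\|^2$ for every $\xi$. After substituting $\xi=k^{1/d}\zeta$,
\[
\frac1k\tr(E-\cH)_+\le\sum_j\|\chi_j\|^2\int\bigl(E+\eta-(1-\eta)a_t(y_j,\zeta)\bigr)_+\frac{d\zeta}{(2\pi)^d}.
\]
The integrands are supported in a fixed compact set. Let $k\to\infty$, and then $\eta\to0$. The right side is a Riemann sum, and it tends to $\int(E-a)_+\,d\mu$.

Together with \eqref{eq:lower}, this proves that $\operatorname{def}_E(\Pi_E)=o(k)$ and that $k^{-1}\tr(E-\cH)_+\to\int(E-a)_+\,d\mu$ for every $E\in(0,1/\bar t)$. These functions of $E$ are convex, and the limit is differentiable with derivative $N$. So their right derivatives $k^{-1}\tr P_E$ converge to $N(E)$.

(b) Let $(h_i)$ be an orthonormal eigenbasis of $\cH$, with eigenvalues $\epsilon_i$. The quantity $\|(P-P_E)h_i\|^2$ equals $1-\|Ph_i\|^2$ if $\epsilon_i\le E$, and equals $\|Ph_i\|^2$ otherwise. Hence
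\[
\operatorname{def}_E(P)=\sum_i|\epsilon_i-E|\,\|(P-P_E)h_i\|^2 .
\]
For small $\kappa>0$ it follows that
\[
\|P-P_E\|_\HS^2\le\kappa^{-1}\operatorname{def}_E(P)+\tr P_{E+\kappa}-\tr P_{E-\kappa}.
\]
Divide by $k$, apply (a), and let $\kappa\to0$, using the continuity of $N$. The argument for $\cH'$ is the same, because $\tr P'_{E\pm\kappa}=\tr P_{E\pm\kappa}$.
\end{proof}

\subsection{The shape of a near-optimal encoder}
\begin{proposition}\label{prop:shape}
Let $f$ be near-optimal of width $k'$, where $k'/k\to\beta\in(0,\infty)$. Define $E_*$ by $N(E_*)=\beta$, and let
\[
D=\sum_{\omega\in\Gamma\cap B^\beta}e^{-\bar tH(\omega)/2}\,e_\omega e_\omega^* .
\]
Then $\|P_f-P'_{E_*}\|_\HS^2=o(k)$ and $\|S_f-D\|_\HS^2=o(k)$.
\end{proposition}
\begin{proof}
Write $\epsilon_i=(1-\lambda_i)/t$. Since $N$ is strictly increasing, Lemma~\ref{lem:weyl}(a) gives $\epsilon_{k'}\to E_*$ and $\tr P_{E_*}=k'+o(k)$. In particular $\sum_{i\le k'}\epsilon_i=O(k)$. By near-optimality and Lemma~\ref{lem:dict}(b),
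\[
\tr\bigl(P_f(E_*-\cH')\bigr)=k'E_*-\frac{L(f)}{2t}=\sum_{i=1}^{k'}(E_*-\epsilon_i)+o(k).
\]
The last sum differs from $\tr(E_*-\cH')_+$ by $o(k)$ bounded terms. Lemma~\ref{lem:weyl}(b) now gives the first claim.

Next, $A^*P'_{E_*}A=GP_{E_*}$, $\|A\|\le1$, and $P_f-P'_{E_*}$ has rank $O(k)$. The Powers--St\o rmer inequality gives
\[
\|S_f-G^{1/2}P_{E_*}\|_\HS^2\le\|A^*(P_f-P'_{E_*})A\|_*\le O(\sqrt k)\,\|P_f-P'_{E_*}\|_\HS=o(k).
\]

It remains to compare $G^{1/2}P_{E_*}=(\Id-t\cH)^{1/2}P_{E_*}$ with $D$. Note that $\{a\le E_*\}=B^\beta$ and $(1-\bar ta)^{1/2}=e^{-\bar tH/2}$. Given $\kappa>0$, choose a finite sum $\sum_lc_l\mathbf 1_{[0,E_l]}$, with $0<E_l\le E_*$, that is within $\kappa$ of the function $E\mapsto(1-\bar tE)^{1/2}$ on $[0,E_*]$. Then both
\[
\Bigl\|G^{1/2}P_{E_*}-\sum_lc_lP_{E_l}\Bigr\|_\HS
\qquad\text{and}\qquad
\Bigl\|D-\sum_lc_l\Pi_{E_l}\Bigr\|_\HS
\]
are at most $(\kappa\sqrt\beta+o(1))\sqrt k$, by Lemmas~\ref{lem:weyl}(a) and~\ref{lem:system}(a). By Lemma~\ref{lem:weyl}, $\|\sum_lc_l(P_{E_l}-\Pi_{E_l})\|_\HS=o(\sqrt k)$. Since $\kappa$ is arbitrary, the second claim follows.
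\end{proof}

\subsection{The overlap law (Theorem~\ref{thm:main} and Corollary~\ref{cor:width})}\label{app:finish}
It suffices to prove each claim along subsequences on which $t_m\to\bar t_m\in[0,\infty]$ for both $m$. Along such a subsequence, the integrals in \eqref{eq:law} and \eqref{eq:rho} converge by dominated convergence. Write $S_m=S_{f_m}$.

\emph{An infinite limit.} Suppose $\bar t_m=\infty$ for some $m$. The operator $S_m$ has rank at most $k$, and $S_m^2\le G_m$. By Lemma~\ref{lem:kernel}(a),
\[
\|S_1S_2\|_*\le\tr S_m\le\sqrt{k\tr G_m}\le Ck\,t_m^{-d/4}=o(k).
\]
The integrals containing $t_m$ tend to zero. By Lemma~\ref{lem:dict}(c), this proves \eqref{eq:law}, and it proves \eqref{eq:rho} for this $m$.

\emph{The scene-explained fraction.} Suppose $\bar t_m<\infty$, and take $D_m$ from Proposition~\ref{prop:shape}. Since $S_m-D_m$ has rank $O(k)$, we get $|\tr S_m-\tr D_m|=o(k)$. Lemma~\ref{lem:system}(a) evaluates $k^{-1}\tr D_m$ and gives \eqref{eq:rho}.

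\emph{The residual.} Suppose both limits are finite, and allow $f_2$ a width $k_2$ with $k_2/k\to\beta$. By Proposition~\ref{prop:shape},
\[
\|S_1S_2-D_1D_2\|_*\le\|S_1-D_1\|_\HS\|S_2\|_\HS+\|D_1\|_\HS\|S_2-D_2\|_\HS=o(k).
\]
The operators $D_1$ and $D_2$ are diagonal in the same orthonormal system. The sets $B_1$ and $B_2^\beta$ are compact with $\mu$-null boundaries. So Lemma~\ref{lem:system}(a) gives
\[
\frac{\|D_1D_2\|_*}k=\frac1k\sum_{\omega\in\Gamma\cap B_1\cap B_2^\beta}e^{-(\bar t_1H_1(\omega)+\bar t_2H_2(\omega))/2}
\longrightarrow\int_{B_1\cap B_2^\beta}e^{-(\bar t_1H_1+\bar t_2H_2)/2}\,d\mu .
\]
With $\beta=1$ and Lemma~\ref{lem:dict}(c), this is \eqref{eq:law}.

\emph{Uniqueness.} If $t_m$ is bounded, Proposition~\ref{prop:shape} gives $\|P_f-P_{f'}\|_\HS^2=o(k)$. In terms of the principal angles $\theta_i$ between the two spans,
\[
\min_{Q\in O(k)}\E\|f-Qf'\|^2=2\sum_i(1-\cos\theta_i)\le2\sum_i\sin^2\theta_i=\|P_f-P_{f'}\|_\HS^2 .
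\]
This completes the proof of Theorem~\ref{thm:main}.

\emph{The width threshold.} For $\bar t_1=\bar t_2=0$, the residual computation gives $\|\Sigma\|_*/k\to\Theta_\beta$. This is the first limit in Corollary~\ref{cor:width}. The operators $S_m$ and $D_m$ are contractions, so also $\|S_1S_2-D_1D_2\|_\HS=o(\sqrt k)$. Here $D_1D_2$ is a projection of rank $k\Theta_\beta+o(k)$, and thus $\|\Sigma\|_\HS^2/k\to\Theta_\beta$. The best linear map is $Y=\Sigma$, with error $k-\|\Sigma\|_\HS^2$. This gives the second limit.

Finally, $\Theta_\beta=1$ exactly when $B_1\subseteq B_2^\beta$, because $B_1$ is the closure of its interior and $B_2^\beta$ is closed. By \eqref{eq:ball}, this inclusion says that $\bar F_1\preceq\beta^{2/d}\bar F_2$ everywhere, which is $\beta\ge\beta_*$. Encoders of these widths exist for every $\beta$ and large $k$, by Lemma~\ref{lem:weyl}(a) and the unboundedness of $N$. \qed

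\end{document}
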